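# Sharp convergence region and provable acceleration for heavy-ball Newton-type fully distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to absolute constants, when HBNET-GIANT converges globally on $L$-smooth, $\mu$-strongly convex problems. Let $\kappa=L/\mu$, and let $\gamma$ be the spectral gap of a positive semidefinite weight matrix. Every momentum coefficient $\beta\in[0,1)$ is admissible, with step-sizes up to order $(1-\beta)\min\{1-\beta,\gamma\}/\kappa$. For large $\kappa$, larger steps can diverge. The iteration bound improves from $\kappa^4/\gamma^2$ to $\kappa^2/\gamma$, which is optimal for this algorithm. We then answer the open question of acceleration. When the local Hessians agree at the optimum, we find the exact optimal local rate, and momentum gains a factor tending to two as $\gamma\to0$. When they differ, momentum gains at most a constant factor in the worst case, even on quadratics. Adding momentum to the gradient tracker as well gives the tight global bound $\kappa^2/\sqrt\gamma$, with no extra communication.

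## I. Introduction

In fully distributed optimization, agents minimize the average of their objectives by exchanging vectors with their neighbours. Gradient tracking makes linear convergence possible with a constant step-size [6], [7]. Network-GIANT [5], derived from the server-based method GIANT [4], multiplies each agent's tracked gradient by its inverse local Hessian. It thus uses curvature without transmitting matrices.

Das, Schenato and Dey [1] added heavy-ball momentum to this method, as Xin and Khan [13] had done for first-order tracking, and named the result HBNET-GIANT. Their main theorem asserts global linear convergence for small step-size and small momentum. They observed acceleration numerically and left its proof open, even locally. The closest other guarantees have no momentum. These are their later analysis of Network-GIANT [2] and the variable-metric analysis of Zhang, Liu, So and Ling [3].

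More is known for first-order methods. Symmetric weights improve the network dependence of gradient tracking [8], and exact worst-case rates are given in [9]. Momentum inside the consensus steps yields square-root dependence on the gap [14], [15]. These analyses do not cover a preconditioner that varies with the agent and with time. Centralized heavy-ball accelerates on quadratics [10], but loses its accelerated order on general strongly convex functions [11] and under delays [12].

### Our contributions

- We prove global linear convergence for every $\beta\in[0,1)$ on every symmetric network. We also enlarge the step-size of [1] by a factor of order $\kappa^2$ for nonsymmetric weights (Theorem III.3).
- We show that the step-size bound and the rate are sharp for positive semidefinite weights (Theorem IV.2).
- We show that HBNET-GIANT has the same worst-case order as Network-GIANT, and that momentum in the tracker improves this order by $\gamma^{-1/2}$ (Corollary IV.3).
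- We prove strict local acceleration of the unmodified algorithm for matching Hessians, with optimal parameters in closed form (Theorem IV.4).

The table compares the global guarantees for a positive semidefinite weight matrix $W$ with $\|I-W\|_2$ of order one. Constants and logarithms are omitted.

| Result | Momentum | Step-size | Iterations, best tuning |
|---|---|---|---|
| [1] | $\beta\lesssim\gamma/\kappa^2$ | $\gamma^2/\kappa^3$ | $\kappa^4/\gamma^2$ |
| [2] | none | $\gamma^2/\kappa^{7/2}$ | $\kappa^{9/2}/\gamma^2$ |
| [3] | none | $\gamma^2/\kappa^3$ | $\kappa^4/\gamma^2$ |
| Here, HBNET-GIANT | any $\beta\in[0,1)$ | $(1-\beta)\min\{1-\beta,\gamma\}/\kappa$ | $\kappa^2/\gamma$ (tight) |
| Here, with tracker momentum | $\beta=1-\sqrt\gamma$ | $\gamma/\kappa$ | $\kappa^2/\sqrt\gamma$ (tight) |

### Organization

§II states the problem and §III proves convergence. §IV contains the lower bounds and the acceleration results, and §V concludes. Two lemmas are proved in the appendices.

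### Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|v\|_B^2=v^\top Bv$. Let $J=\frac1n\mathbf 1\mathbf 1^\top$. If $X$ has rows $x_i^\top$, then $\bar x=\frac1n\sum_ix_i$ and $\widetilde X=(I-J)X$. The symbol $\asymp$ means equality up to absolute constant factors.

## II. Problem formulation

### A. Problem description

A group of $n\ge2$ agents on an undirected graph seeks the minimizer $x^*$ of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,$$
where only agent $i$ knows $f_i$.

### B. Standing assumptions

The assumptions are those of [1], and they hold throughout.

**Assumption II.1.** The weight matrix $W$ is nonnegative, doubly stochastic and compatible with the graph. Its diagonal is positive, and $\sigma:=\|W-J\|_2<1$.

**Assumption II.2.** Each $f_i$ is twice differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$, where $0<\mu<L$.

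Put $\kappa=L/\mu$, $\gamma=1-\sigma$, $\Lambda=I-W$ and $\phi=\|\Lambda\|_2$. Then $\gamma\le\phi<2$.

## III. HBNET-GIANT and its analysis

### A. Key steps

Agent $i$ holds an iterate $x_i$ and a tracker $s_i$. Its direction is $p_i=B_is_i$, where $B_i=[\nabla^2f_i(x_i)]^{-1}$. Stack these vectors as the rows of $X,S,P$, and the gradients $\nabla f_i(x_i)$ as the rows of $\nabla F(X)$. With
$$Y(t)=X(t)-X(t-1),\qquad G(t)=\nabla F(X(t))-\nabla F(X(t-1)),$$
the recursion is
$$
\begin{aligned}
X(t+1)&=WX(t)-\eta P(t)+\beta Y(t),\\
S(t+1)&=WS(t)+G(t+1)+\alpha\big(S(t)-S(t-1)-G(t)\big).
\end{aligned}\tag{1}
$$
It starts from $X(-1)=X(0)$ and $S(-1)=S(0)=\nabla F(X(0))$. We always take $\eta>0$ and $0\le\alpha\le\beta<1$.

**HBNET-GIANT is the case $\alpha=0$.** Network-GIANT, in the form studied in [2], is the case $\alpha=\beta=0$.

### B. Features

- **Gradient tracking.** Averaging the second line of (1) gives $\bar s(t)=\frac1n\sum_i\nabla f_i(x_i(t))$, by induction.
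- **Tracker momentum.** The optional $\alpha$-term uses only local data. Accelerating both consensus steps is an idea taken from first-order methods [14], [15].
- **Affine invariance.** For $A\succ0$, the substitution $x\mapsto A^{1/2}x$, $s\mapsto A^{-1/2}s$ preserves (1). Our upper bounds therefore hold, in the corresponding norms, whenever $\mu A\preceq\nabla^2f_i\preceq LA$. The agents need not know $A$.

### C. Convergence

We measure the error by
$$e(t)=\|X(t)-\mathbf 1x^{*\top}\|+\|S(t)\|/L.$$
Each of the four errors used in [1] is bounded by a multiple of $e(t)+e(t-1)$. Define
$$\theta=1-\beta,\qquad \tau=1-\alpha,\qquad h=\eta/\theta,\qquad \omega=\min\{\theta,\gamma/\tau\}.$$
We treat two cases, each with a constant $\Omega\in(0,1]$.

- **(S)** $W$ is symmetric. Put $\nu=\min\{1,2-\phi\}$ and $\Omega=\nu^2\omega$. In particular, $\Omega=\omega$ if $W\succeq0$.
- **(G)** $W$ is general, $\alpha=0$ and $\beta\le\gamma/(3\phi)$. Put $\Omega=\gamma^2/\phi$.

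Instead of comparing errors one step at a time, we bound the accumulated tracking error by the accumulated size of the directions $P$. The descent of $f$ then absorbs this bound. Weighted small-gain arguments for gradient tracking go back to [7], and a frequency-domain version appears in [9].

Let $a_c(z)=(z-1)(z-c)/z$. Let $R_c(z)$ be the inverse of $a_c(z)I+\Lambda$ on the invariant subspace $\mathbf 1^\perp$, and put
$$T(z)=(1-z^{-1})R_\beta(z)(I-J)+\frac{J}{z-\beta}.$$

**Lemma III.1.** Assume (S) or (G), and let $1-\Omega/80\le\rho\le1$. The functions $T$, $R_\beta$ and $(z-\alpha)R_\alpha$ have no poles in $|z|\ge\rho$. Their respective maximal spectral norms $g_1,g_2,g_3$ on $|z|=\rho$ satisfy
$$\max_jg_j\le\frac8{\theta\Omega},\qquad \theta g_1g_3+\theta g_2+g_1\le\frac{80}{3\Omega}.$$

The proof is in Appendix I.

We use the shifted average familiar from centralized heavy-ball analysis [16], namely $u(t)=\bar x(t)+(\beta/\theta)\bar y(t)$. By (1),
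$$u(t+1)=u(t)-h\bar p(t).\tag{2}$$
Let $E(t)=S(t)-\mathbf 1\nabla f(u(t))^\top$. For a sequence $U$, write $\|U\|_N^2=\sum_{t=0}^N\rho^{-2t}\|U(t)\|^2$.

**Proposition III.2.** Under the hypotheses of Lemma III.1, for every $N\ge0$,
$$\|\widetilde X\|_N\le2g_2e(0)+\eta g_2\|P\|_N,\qquad \|Y\|_N\le2g_2e(0)+\eta g_1\|P\|_N,\tag{3}$$
$$\|E\|_N\le\frac{80Lh}{3\Omega}\|P\|_N+\frac{168L}{(\theta\Omega)^2}\,e(0).\tag{4}$$

*Proof.* Write $\hat U=\sum_{t\ge0}U(t)z^{-t}$ as a formal power series. The recursion and its initialization give
$$(a_\beta I+\Lambda)\hat X=(z-\beta)X(0)-\eta\hat P,\qquad (a_\alpha I+\Lambda)\hat S=(z-\alpha)\big(S(0)+\hat G\big).$$
Since $\hat Y=(1-z^{-1})\hat X-X(0)$, we obtain
$$
\begin{aligned}
(I-J)\hat X&=R_\beta(I-J)\big((z-\beta)X(0)-\eta\hat P\big),\\
\hat Y&=-R_\beta\Lambda X(0)-\eta T\hat P,\\
(I-J)\hat S&=(z-\alpha)R_\alpha(I-J)\big(S(0)+\hat G\big).
\end{aligned}
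$$
Consider a proper rational transfer function with no poles in $|z|\ge\rho$. Its gain in $\|\cdot\|_N$ is at most its maximal norm on $|z|=\rho$: truncate the input after time $N$ and apply Parseval's identity.

The first two identities therefore give (3). The third, together with $\|G(t)\|\le L\|Y(t)\|$, gives
$$\|\widetilde S\|_N\le Lg_3\big(e(0)+\|Y\|_N\big).$$
By the tracking identity and $L$-smoothness, at each time
$$\|E\|\le\|\widetilde S\|+L\|X-\mathbf 1u^\top\|\le\|\widetilde S\|+L\|\widetilde X\|+\frac L\theta\|Y\|.$$
Hence
$$\|E\|_N\le Lh(\theta g_1g_3+\theta g_2+g_1)\|P\|_N+L\big(g_3+2g_2g_3+2g_2+2g_2/\theta\big)e(0).$$
Lemma III.1 now gives (4). ∎

**Theorem III.3.** Assume (S) or (G), and let
$$\eta=\varepsilon\,\frac{(1-\beta)\,\Omega}{40\kappa}\qquad\text{with }0<\varepsilon<1.$$

(a) For every $X(0)$ and every $t\ge0$,
$$e(t)\le C\Big(1-\frac{(1-\varepsilon)\eta}{(1-\beta)\kappa}\Big)^te(0),$$
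where $C$ is bounded by a universal polynomial in $1/\eta$.

(b) If the $f_i$ are quadratic, the same bound holds with the rate $1-(1-\varepsilon)\eta/(1-\beta)$. If their Hessians are continuous at $x^*$, this faster rate holds with a constant depending on the trajectory.

*Proof.* Dividing all $f_i$ by $L$ changes none of $X$, $P$ and $e$. So assume $L=1$, which gives $\mu=1/\kappa$ and $h=\varepsilon\Omega\mu/40$. Below, $C$ denotes quantities bounded by universal polynomials in $\kappa,1/\varepsilon,1/\theta,1/\Omega,1/h$. Each of these five numbers is at most $1/\eta$.

For vectors $v,r$ and $B\succ0$,
$$v^\top B(v+r)\ge(1-\varepsilon)\|v\|_B^2+\frac\varepsilon2\|v+r\|_B^2-\frac1{2\varepsilon}\|r\|_B^2.\tag{5}$$
Indeed, the difference of the two sides is
$$\frac\varepsilon2\|v\|_B^2+(1-\varepsilon)v^\top Br+\frac{1-\varepsilon^2}{2\varepsilon}\|r\|_B^2,$$
which is nonnegative because $(1-\varepsilon)^2\le1-\varepsilon^2$.

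Let $V(t)=n\big(f(u(t))-f(x^*)\big)$ and $v=\nabla f(u(t))$. Smoothness and (2) give
$$V(t+1)\le V(t)-h\sum_iv^\top B_is_i+\frac{h^2}2\|P(t)\|^2.$$
Apply (5) with $r=s_i-v$. Use $\|s_i\|_{B_i}^2\ge\mu\|p_i\|^2$, $\|r\|_{B_i}^2\le\|r\|^2/\mu$ and $h\le\varepsilon\mu/40$. This yields
$$V(t+1)\le V(t)-(1-\varepsilon)h\sum_i\|v\|_{B_i}^2-\frac h{2\varepsilon\mu}\Big(\frac{39}{40}\varepsilon^2\mu^2\|P(t)\|^2-\|E(t)\|^2\Big).\tag{6}$$

Since $B_i\succeq I$ and $f$ is strongly convex,
$$\sum_i\|v\|_{B_i}^2\ge2kV(t)\tag{7}$$
holds with $k=1/\kappa$. Put $\rho=1-(1-\varepsilon)hk$. The first two terms on the right of (6) then sum to at most $\rho^2V(t)$.

For any $k\le1$ we have $1-\rho\le\varepsilon(1-\varepsilon)\Omega/40\le\Omega/160$. Proposition III.2 therefore applies and gives $\|E\|_N\le\frac23\varepsilon\mu\|P\|_N+Ce(0)$. Thus
$$\|E\|_N^2\le\tfrac89\varepsilon^2\mu^2\|P\|_N^2+Ce(0)^2.$$
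Multiply (6) by $\rho^{-2t}$ and sum over $0\le t\le N$. Since $V(0)\le e(0)^2/2$,
$$\rho^{-2N}V(N+1)+\frac{h\varepsilon\mu}2\Big(\frac{39}{40}-\frac89\Big)\|P\|_N^2\le Ce(0)^2.$$
By Proposition III.2, each of $\|\widetilde X(t)\|$, $\|Y(t)\|$ and $\|E(t)\|$ is at most $C\rho^te(0)$. So is $\sqrt n\|u(t)-x^*\|\le\sqrt{2V(t)/\mu}$. Part (a) follows from
$$e\le\|\widetilde X\|+\|Y\|/\theta+\|E\|+2\sqrt n\|u-x^*\|.$$

For (b), let $H_i=\nabla^2f_i(x^*)$ and $\bar H=\frac1n\sum_iH_i$. Convexity of the matrix inverse gives $\frac1n\sum_iH_i^{-1}\succeq\bar H^{-1}$. For quadratics, $nv^\top\bar H^{-1}v=2V(t)$. Hence (7) holds with $k=1$, and the same proof applies.

If the Hessians are continuous at $x^*$, part (a) and Taylor's formula give (7) with $k=1-o(1)$. For $\rho=1-(1-\varepsilon)h$, the inequality $\rho^2>1-2(1-\varepsilon)h$ is strict. So the first two terms of (6) sum to at most $\rho^2V(t)$ for all large $t$. The finitely many earlier steps affect only the constant. ∎

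**Remark III.1 (comparison with [1]).** The hypotheses of [1, Theorem 3.3] provide positive numbers $q_1,\dots,q_4$ with
$$L\phi q_1<\gamma q_2,\quad \kappa q_2<\mu q_3,\quad \phi q_1<q_4,\quad \eta\kappa q_3<\gamma q_1,\quad \beta\kappa q_4<\eta q_3.$$
These force $\eta<\gamma^2/(\phi\kappa^3)$ and $\beta<\gamma/(\phi\kappa^2)$. For $\kappa\ge7$, case (G) alone contains that whole region.

The rate in [1] is the spectral radius of a nonnegative matrix with diagonal entry $1-\eta/\kappa$, so it exceeds $1-\gamma^2/(\phi\kappa^4)$. We use no estimate from [1]. In particular, we avoid its application of the semidefinite order to a product of positive definite matrices, which need not be symmetric. Like [2], [3], we work with function values.

**Remark III.2 (comparison with [2]).** The asymptotic rate in [2, Theorem 4] requires Lipschitz Hessians whose arithmetic and harmonic means differ by less than $\mu$. Part (b) requires no similarity between agents.

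## IV. Sharpness and acceleration

### A. Lower bounds

Fix $\mu$, $L$ and $\gamma\in(0,1]$. An *instance* consists of a symmetric $W\succeq0$ with gap at least $\gamma$, objective functions, and an initial point. One may equally require the gap to be exactly $\gamma$. To do so, duplicate each agent and take the Kronecker product of $W$ with the two-agent weight matrix of gap $\gamma$.

For given $(\eta,\beta,\alpha)$, let $\rho_{\rm all}$ be the infimum of all $\rho>0$ for which $e(t)\le C\rho^te(0)$ on every instance. Here $C$ may depend on $W$ and $d$, but not on the objectives or the initial point. This is the type of guarantee stated in [1]. Define $\rho_{\rm quad}\le\rho_{\rm all}$ in the same way using only quadratic objectives.

In this section, $a=a_\beta(z)$ and $b=a_\alpha(z)$.

**Lemma IV.1.**

(a) Let $H$ be an $n\times n$ diagonal matrix with diagonal entries in $[\mu,L]$, and put
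$$\psi(z)=b^{-1}\det\big[(bI+\Lambda)H(aI+\Lambda)H^{-1}+\eta bI\big],$$
which is a polynomial in $a$ and $b$. If $z\ne0$ and $\psi(z)=0$, then some quadratic instance with $d=1$ satisfies $\limsup_t|z|^{-t}e(t)>0$.

(b) Let $k=H_0\zeta$, where $\mu<H_0<L$ and $\zeta$ lies in the open complex disc with diameter $[1/L,1/\mu]$. Let $z$ be a root of largest modulus of
$$z^2-(1+\beta-\eta k)z+\beta.\tag{8}$$
Then $\rho_{\rm all}\ge|z|$. If $|z|>1$, some instance with $C^\infty$ objectives on $\mathbb R^2$ has $e(t)\to\infty$.

The proof is in Appendix II. Part (b) uses rotating planar trajectories, as do the heavy-ball counterexamples of [11].

For $H=\mu I$, the function in (a) factors over the nonzero eigenvalues $\lambda$ of $\Lambda$:
$$\psi=(a+\eta)\prod_\lambda\psi_\lambda,\qquad \psi_\lambda=(a+\lambda)(b+\lambda)+\eta b.\tag{9}$$

**Theorem IV.2.** There is an absolute constant $M$ with the following properties.

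(a) The numbers $\kappa(1-\rho_{\rm all})/h$ and $(1-\rho_{\rm quad})/h$ never exceed $2$. If $\eta=\varepsilon\theta\omega/(40\kappa)$ with $0<\varepsilon<1$, both lie in $[1-\varepsilon,1+\varepsilon]$.

(b) If $\kappa\ge M^2$ and $\eta\ge M\theta\omega/\kappa$, then $e(t)$ is unbounded on some $C^\infty$ instance.

(c) If $\kappa\ge M^2$, $\alpha=0$ and $\eta\ge M\theta\gamma/\kappa$, then $e(t)\not\to0$ on some quadratic instance.

*Proof.* For (a), take $k>0$. Let $z,z'$ be the roots of (8), with $|z|\ge|z'|$, and put $y=1-|z|$. We bound $y$ from above, so assume $y>0$. Then
$$y(1-|z'|)\le|1-z|\,|1-z'|=\eta k.$$
Since $|z'|\le\sqrt\beta\le1-\theta/2$, we get $y\le2hk$. Also $\theta=1-|z||z'|\le y+1-|z'|$, so $y(\theta-y)\le\eta k$. Therefore $y\le hk(1+4hk/\theta)$.

For $\rho_{\rm quad}$, take $k=1$ and use the factor $a+\eta$ in (9). For $\rho_{\rm all}$, let $k\downarrow1/\kappa$ in Lemma IV.1(b). Under the stated step-size $4h/\theta\le\varepsilon$, and Theorem III.3 supplies the opposite bounds. This proves (a).

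Parts (b) and (c) follow from three constructions.

*Construction 1: divergence when $\kappa>6$ and $\kappa h>8\theta$.* Take $H_0=3L/4$ and $\zeta=(1+\mathrm i)/(3\mu)$, which lies in the required disc because $\kappa>6$. Then $\eta k=y(1+\mathrm i)$ with $y=\eta\kappa/4>2\theta^2$.

Suppose both roots of (8) lie in the closed unit disc. Their product is $\beta$, so their sum lies in the filled ellipse with semi-axes $1+\beta$ and $\theta$. Hence
$$\Big(1-\frac y{1+\beta}\Big)^2+\frac{y^2}{\theta^2}\le1.$$
This implies $y\le2\theta^2$, a contradiction. Lemma IV.1(b) applies.

*Construction 2: an unbounded quadratic instance when $\kappa\ge M^2$ and $M\gamma/\tau\le\kappa h\le16\tau$.* Let $M\ge48$, to be fixed below, and put
$$\ell=\kappa h/M,\qquad \gamma'=\tau\ell,\qquad \delta=\ell/\tau,\qquad \vartheta=\theta/\tau.$$
Then $\gamma\le\gamma'\le\ell\le\delta\le1/3$ and $\vartheta\le1$.

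Let $\Lambda_0$ be the Laplacian of the three-node path, whose eigenvalues are $0,1,3$. Take $W=I-\gamma'\Lambda_0$ and $H=\mu\operatorname{diag}(1,\sqrt\kappa,\kappa)$. Substitute $z=1+\ell w$, and set
$$\hat a=\frac a{\gamma'}=\frac{w(\vartheta+\delta w)}z,\qquad \hat b=\frac b{\gamma'}=\frac{w(1+\delta w)}z,\qquad \hat\eta=\frac\eta{\gamma'}=\frac{\vartheta M}\kappa.$$
With $Z=(\hat bI+\Lambda_0)H(\hat aI+\Lambda_0)H^{-1}$, expansion of the determinant gives
$$\frac\psi{\gamma'^5}=\hat a(\hat a+1)(\hat a+3)(\hat b+1)(\hat b+3)+\hat\eta\operatorname{tr}\operatorname{adj}Z+\hat\eta^2\hat b\operatorname{tr}Z+\hat\eta^3\hat b^2.$$
Here $\operatorname{tr}\operatorname{adj}Z=\sum_{i,j}A_{ij}(\hat a)A_{ij}(\hat b)H_{ii}/H_{jj}$, where
$$A(x)=\operatorname{adj}(xI+\Lambda_0)=\begin{pmatrix}x^2+3x+1&x+1&1\\x+1&(x+1)^2&x+1\\1&x+1&x^2+3x+1\end{pmatrix}.$$
The same formula with $xI+\Lambda_0$ in place of $A(x)$ gives $\operatorname{tr}Z$.

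Thus $\operatorname{tr}\operatorname{adj}Z-\kappa$ and $\operatorname{tr}Z$ are polynomials in $(\hat a,\hat b)$ of degrees four and two. Their coefficients are nonnegative and $O(\sqrt\kappa)$. Since $\hat\eta\sqrt\kappa\le\vartheta\le1$, we can write
$$\chi(w):=\frac{z^5\psi}{\gamma'^5}=w(\vartheta+\delta w)Q(w)+\vartheta M(1+\ell w)^5+\vartheta Q_1(w),$$
where $Q=z^4(\hat a+1)(\hat a+3)(\hat b+1)(\hat b+3)$. The polynomials $Q$ and $Q_1$ have nonnegative coefficients bounded by an absolute constant independent of $M$. Moreover, $Q$ dominates $3(w+1)(w+3)$ coefficientwise.

Because $M\ell\le16$, the coefficients $\chi_j$ of $\chi$ satisfy
$$\chi_0\ge\vartheta M,\qquad 0\le\chi_1\le C_0\vartheta,\qquad 0\le\chi_2\le C_0(\vartheta+\delta),\qquad \chi_3\ge3(\vartheta+\delta),$$
with $C_0$ absolute and independent of $M$. Fix $M=\max\{48,C_0^2\}$. Then $\chi_1\chi_2<\chi_0\chi_3$.

If all roots of $\chi$ had negative real part, the Hurwitz criterion [17] for the reversed polynomial would give $\chi_1\chi_2>\chi_0\chi_3$. So $\chi$ has a root $w\ne0$ with $\operatorname{Re}w\ge0$. The corresponding $z$ has $|z|>1$, and Lemma IV.1(a) applies.

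*Construction 3: a nonconvergent quadratic instance when $\alpha=0$, $\kappa\ge96$ and $\kappa h>16$.* If $\eta\ge4$, the roots of (8) with $k=1$ satisfy $|1-z||1-z'|\ge4$. One of them has modulus at least one, and (9) applies.

If $\eta<4$, take $n=2$, $W=J$ and $H=\operatorname{diag}(\mu,L)$. With $K=(1+\kappa)^2/(4\kappa)$,
$$\psi=a(a+1)(b+1)+\eta(2ab+a+b+K)+\eta^2b.$$
The polynomial $z^2\psi$ has degree five. If all its roots $z_j$ were in the open unit disc, then $\operatorname{Re}(1-z_j)^{-1}>1/2$ for each $j$. Its logarithmic derivative at $1$ would therefore satisfy
$$\frac52<2+\frac{\psi'(1)}{\psi(1)}=2+\frac{\theta+\eta(1+\theta+\eta)}{\eta K}.$$
This gives $h(K/2-6)<1$. But $K/2-6\ge\kappa/16$, contradicting $\kappa h>16$.

To prove (b), use Construction 1 if $\kappa h>8\theta$. Otherwise $M\omega\le\kappa h\le8\theta$ forces $\omega=\gamma/\tau$, and Construction 2 applies. To prove (c), use Construction 2 if $\kappa h\le16$ and Construction 3 otherwise. ∎

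### B. Global acceleration

**Corollary IV.3.** The following hold uniformly in $\kappa>1$ and $\gamma\in(0,1]$.

(a) For HBNET-GIANT,
$$\sup_{\eta,\beta}(1-\rho_{\rm all})\asymp\frac\gamma{\kappa^2},\qquad \sup_{\eta,\beta}(1-\rho_{\rm quad})\asymp\frac\gamma\kappa.$$
Every $\beta\in[0,1-\gamma]$ attains both orders with $\eta=(1-\beta)\gamma/(80\kappa)$.

(b) With tracker momentum,
$$\sup_{\eta,\ \alpha\le\beta}(1-\rho_{\rm all})\asymp\frac{\sqrt\gamma}{\kappa^2}.$$
The choice $\alpha=\beta=1-\sqrt\gamma$, $\eta=\gamma/(80\kappa)$ gives
$$\rho_{\rm all}\le1-\frac{\sqrt\gamma}{160\kappa^2},\qquad \rho_{\rm quad}\le1-\frac{\sqrt\gamma}{160\kappa}.$$

*Proof.* Attainment is Theorem III.3 with $\varepsilon=1/2$.

For $\kappa\ge M^2$, Theorem IV.2(a,b) gives $1-\rho_{\rm all}\le2M\omega/\kappa^2$. We always have $\omega\le\sqrt{\theta\gamma/\tau}\le\sqrt\gamma$, and $\omega\le\gamma$ when $\alpha=0$. When $\alpha=0$, parts (a,c) also give $1-\rho_{\rm quad}\le2M\gamma/\kappa$.

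For $\kappa<M^2$, it suffices to show that $1-\rho_{\rm quad}\le\sqrt\gamma$ in general and $1-\rho_{\rm quad}\le\gamma$ when $\alpha=0$. We may assume $\gamma<1$, and we use (9) on a network with gap $\gamma$. The monic quartic $z^2\psi_\gamma$ equals $\gamma^2$ at $1$, so it has a root within $\sqrt\gamma$ of $1$. When $\alpha=0$,
$$\psi_\gamma(1-\gamma)=-\eta\gamma<0<\psi_\gamma(1),\tag{10}$$
so there is a root in $(1-\gamma,1)$. ∎

**Remark IV.1.** Part (a) excludes a general local rate $1-\Theta(\kappa^{-1/2})$ for HBNET-GIANT, even on complete graphs. The optimality statements concern the recursion (1). Accelerated first-order methods [14] have better worst-case dependence on the Euclidean condition number, but they are not affine invariant.

### C. Exact local acceleration

The experiments in [1] distribute the data homogeneously, which makes the local Hessians close. We now show that the unmodified algorithm accelerates in this regime.

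Let $\alpha=0$, and let the Hessians be continuous at $x^*$. Regard (1) as a map of $(X,Y,S-\nabla F(X))$, whose last component has zero column sums. The map is differentiable at its fixed point because $S=0$ there. Let $r(\eta,\beta)$ be the spectral radius of the derivative.

If $r<1$, the fixed point is locally attracting and convergent trajectories satisfy $\limsup_te(t)^{1/t}\le r$ [19, §10.1]. For quadratics the attraction is global.

**Theorem IV.4.** Let $W\succeq0$ be symmetric with gap $\gamma\le1/2$, and suppose that all $\nabla^2f_i(x^*)$ are equal. Put $\xi=(\sqrt{1+4\gamma}-1)/2$. Then
$$\min_{\eta,\beta}r(\eta,\beta)=1-\xi\;<\;1-\frac\gamma2=\min_\eta r(\eta,0).$$
The first minimum is attained at $\eta=\xi^2$, $\beta=(1-\xi)^2$, and the second at $\eta=\gamma/2$.

*Proof.* By affine invariance, take the common Hessian to be a multiple of $I$. By (9) and Appendix II, the nonzero eigenvalues of the derivative are the nonzero roots of (8) with $k=1$ and of the cubics
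$$q_m(z)=z\psi_{1-m}(z)=\big(z^2-(m+\beta)z+\beta\big)(z-m)-\eta z(1-z).$$
Here $m\in[0,\sigma]$ ranges over the eigenvalues of $W$ on $\mathbf 1^\perp$, and $m=\sigma$ occurs. When $\beta=r^2$ and $\eta=(1-r)^2$, substitution gives
$$q_m(r)=r(1-m)\big(1-m-(1-r)-(1-r)^2\big).\tag{11}$$

*Lower bounds.* Suppose $r=r(\eta,\beta)<1$. Then $r>\sigma$ by (10). Also $q_\sigma(r)\ge0$, since $q_\sigma$ is monic and has no real root above $r$. The roots of (8) have modulus at most $r$, so $\beta\le r^2$ and $\eta\ge(1-r)^2$.

For fixed $r$, the value $q_\sigma(r)$ increases with $\beta$ and decreases with $\eta$. By (11), $(1-r)+(1-r)^2\le\gamma$. Since $\xi+\xi^2=\gamma$, this means $r\ge1-\xi$.

If $\beta=0$, then $\eta\ge1-r$. Now $q_\sigma(r)\ge0$ gives $r-\sigma\ge1-r$, that is, $r\ge1-\gamma/2$.

*Attainment with momentum.* Put $r=1-\xi>1/2$, $\beta=r^2$ and $\eta=\xi^2$. Then (8) equals $(z-r)^2$. Moreover, $r^{-3}q_m(rz)=z^3-Az^2+Bz-C$, with nonnegative coefficients
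$$A=\frac{2m+2r-1}r,\qquad B=\frac{m^2+mr^2+2r-1}{r^2},\qquad C=\frac mr.$$
By Jury's criterion [18], such a cubic has all its roots in the open unit disc if it is positive at $1$, negative at $-1$, and $|B-AC|<1-C^2$.

For $m<\sigma$, the first condition follows from (11). The second follows from $A,B,C\ge0$. For the third, compute
$$r^2(B-AC)=r^2-m^2-\xi^2(1-m).$$
The condition thus reads $0<\xi^2(1-m)<2(r-m)(r+m)$. It holds because $r-m\ge r-\sigma=\xi^2$ and $2r>1$. By continuity, the roots of $q_\sigma$ also have modulus at most $r$.

*Attainment without momentum.* Put $\eta=\gamma/2$ and $r=1-\gamma/2$. The roots of (8) are $0$ and $r$. The quadratic $q_m(z)/z=(z-m)^2-\eta(1-z)$ is negative at $m$ and nonnegative at $r$. At $-r$ it is at least $2r^2-1>0$. Its roots therefore lie in $[-r,r]$.

Finally, $\gamma=\xi+\xi^2<2\xi$ gives the strict inequality. ∎

**Remark IV.2.** The speed-up $\log(1-\xi)/\log(1-\gamma/2)$ is about $1.58$ at $\gamma=1/2$ and tends to $2$ as $\gamma\to0$.

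Strict acceleration persists when the $\nabla^2f_i(x^*)$ are sufficiently close to a common matrix. Indeed, the trace of the derivative does not depend on the Hessians and tends to $-\infty$ with $\eta$. So only a fixed bounded range of step-sizes can be stable. On that range, $r$ is continuous in the Hessians uniformly in $\eta$.

## V. Conclusion

On symmetric networks, HBNET-GIANT converges globally for every momentum coefficient below one. For positive semidefinite weights, our rate is sharp, and so is our step-size bound once $\kappa$ exceeds an absolute constant. Momentum in the iterate gives a strict local gain for similar Hessians, but no gain in worst-case order. Momentum in both recursions improves the global order by $\gamma^{-1/2}$. The best constants, and the sharp region for nonsymmetric weights, are not determined here.

## Appendix I. Proof of Lemma III.1

*Case (S).* Let $c\in\{\alpha,\beta\}$, so that $\omega\le1-c$ and $\omega(1-c)\le\gamma$. Let $\lambda\in[\gamma,2-\nu]$ be a nonzero eigenvalue of $\Lambda$. The polynomial
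$$z\big(a_c(z)+\lambda\big)=z^2-(1+c-\lambda)z+c$$
has no root in $|z|\ge1$, because $0\le c<1$ and $|1+c-\lambda|<1+c$.

Take $|\zeta|=1$ and put $v=|\zeta-1|=2s$. Then
$$|a_c(\zeta)+\lambda|^2=\big(2(1+c)s^2-\lambda\big)^2+4(1-c)^2s^2(1-s^2)\ge(1-c)^2s^2(2-\lambda)^2.$$
If $2s^2\le\lambda$, the inequality follows from the second term alone. Otherwise the first term is at least $(1-c)^2(2s^2-\lambda)^2$, and
$$(2s^2-\lambda)^2+4s^2(1-s^2)=s^2(2-\lambda)^2+\lambda^2(1-s^2).$$

If $v\le\omega/2$, we also have $|a_c(\zeta)|\le v(v+1-c)\le\frac34\omega(1-c)$. Then $|a_c(\zeta)+\lambda|\ge\frac14\omega(1-c)$. With $v_*=\max\{v,\omega/2\}$, the two bounds combine to
$$|a_c(\zeta)+\lambda|\ge\tfrac12\nu(1-c)v_*.$$

Now let $z=\varrho\zeta$ with $1-\Omega/80\le\varrho\le1$. Since $\varrho\ge c$,
$$|a_c(z)-a_c(\zeta)|=(1-\varrho)\,|\zeta^2-c/\varrho|\le\frac{\nu\omega}{80}(2v+1-c)\le\frac{\nu(1-c)v_*}{20}.$$
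Hence $|a_c(z)+\lambda|\ge\frac9{20}\nu(1-c)v_*$, which excludes poles of $R_c$ in this annulus.

In the same annulus, $|z-1|\le|1-z^{-1}|\le\frac98v_*$ and $|z-\beta|\ge\frac{79}{80}\theta$. Diagonalizing $W$ and using $|z-\alpha|\le|z-1|+\tau$, we obtain
$$g_1\le\frac5{2\nu\theta},\qquad g_2\le\frac5{\nu\theta\omega},\qquad g_3\le\frac5{2\nu\tau}+\frac5{\nu\omega}\le\frac{15}{2\nu\omega}.$$
Each is at most $8/(\theta\Omega)$, and
$$\theta g_1g_3+\theta g_2+g_1\le\frac{105}{4\Omega}<\frac{80}{3\Omega}.$$

*Case (G).* Here $\Omega\le\gamma$, so it suffices to consider $|z|\ge1-\gamma/80$. On $\mathbf 1^\perp$, the resolvent $R_0=(zI-W)^{-1}$ satisfies $\|R_0\|_2\le80/(79\gamma)$. From $(z-1)R_0=I-\Lambda R_0$ and $\phi\ge\gamma$,
$$\|(1-z^{-1})R_0\|_2\le2.1\,\phi/\gamma.$$
Write $R_\beta=\big(I-\beta(1-z^{-1})R_0\big)^{-1}R_0$. Since $\beta\le\gamma/(3\phi)$, the first factor exists and has norm at most $10/3$. Also $|z-\beta|^{-1}\le2$. Therefore
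$$g_1\le7\phi/\gamma,\qquad g_2\le4/\gamma,\qquad g_3\le1.1/\gamma.$$
Each is at most $7/\Omega$, and $\theta g_1g_3+\theta g_2+g_1\le19/\Omega$. ∎

## Appendix II. Proof of Lemma IV.1

*Part (a).* Take $f_i(x)=\frac12H_{ii}x^2+q_ix$ with $\sum_iq_i=0$, so that $x^*=0$. Put $D=S-HX$, $U=(X,D)$ and $\Delta(t)=U(t)-U(t-1)$. On $\mathcal U=\mathbb R^n\times\mathbf 1^\perp$, the recursion becomes
$$\Delta(t+1)=\operatorname{diag}(\beta I,\alpha I)\Delta(t)-\mathcal KU(t),\qquad \mathcal K=\begin{pmatrix}\Lambda+\eta I&\eta H^{-1}\\\Lambda H&\Lambda\end{pmatrix}.$$
Since $D(0)=q$, every state $(U,0)$ with $U\in\mathcal U$ is an admissible initial state.

Without the constraint $D\perp\mathbf 1$, the characteristic polynomial of the system in $(U,\Delta)$ is
$$z^{2n}\det\big(\operatorname{diag}(aI,bI)+\mathcal K\big)=z^{2n}b\,\psi,$$
by block elimination. The average of $D$ contributes the factor $zb$. The constrained system therefore has characteristic polynomial $z^{2n-1}\psi$.

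The map $\mathcal K$ is bijective on $\mathcal U$. Indeed, $\mathcal KU=0$ means $\Lambda S=0$ and $\Lambda X+\eta H^{-1}S=0$. The first equation makes $S$ a multiple of $\mathbf 1$, and summing the second gives $S=0$. Then $X$ is a multiple of $\mathbf 1$, and $D=-HX\perp\mathbf 1$ gives $X=0$.

Let $\varphi\ne0$ be a left eigenvector for $z$, viewed as a complex linear functional. Suppose it vanishes on all states $(U,0)$. Then it also vanishes on their successors $(U-\mathcal KU,-\mathcal KU)$. These two families span the state space, which is a contradiction.

So along some admissible real trajectory, $\varphi$ equals a nonzero multiple of $z^t$. The norm of the state is bounded by a multiple of $e(t)+e(t-1)$, and the claim follows.

*Part (b).* Identify $\mathbb R^2$ with $\mathbb C$, and define
$$x(t+1)=(1+\beta-\eta k)x(t)-\beta x(t-1),\qquad x(0)=x(-1)=1.$$
The other root $z'$ of (8) differs from $1$, and $x(t)-z'x(t-1)=(1-z')z^t$. Hence $\limsup_t|x(t)|^{1/t}\ge|z|$. If $|z|>1$, then $|z'|<1$ and $|x(t)|\to\infty$.

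Let $\mathcal X$ be the set of nonzero points among $x(0),\dots,x(N)$. If $|z|>1$, take $N=\infty$. In either case $\mathcal X$ has no accumulation point. Choose a locally finite family of disjoint closed balls, with centres $y\in\mathcal X$ and radii $r_y$, that avoid $0$.

Let $c_0=(1/L+1/\mu)/2$. With bars denoting complex conjugation, define
$$B_yv=c_0v+(\zeta-c_0)\frac y{\bar y}\,\bar v.$$
This is a symmetric operator on $\mathbb R^2$ with $B_yy=\zeta y$. Its eigenvalues $c_0\pm|\zeta-c_0|$ lie in $(1/L,1/\mu)$ and do not depend on $y$.

Fix a smooth $\Phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\delta\le1$, put $\Phi_y(x)=\Phi\big(\delta\log(|x-y|/r_y)\big)$, with $\Phi_y(y)=1$. Define the $C^\infty$ function
$$f(x)=\frac{H_0}2|x|^2+\frac12\sum_{y\in\mathcal X}\Phi_y(x)\,(x-y)^\top(B_y^{-1}-H_0I)(x-y).$$
The first two derivatives of $\Phi_y$ are $O(\delta/|x-y|)$ and $O(\delta/|x-y|^2)$. On the ball around $y$, therefore,
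$$\nabla^2f=(1-\Phi_y)H_0I+\Phi_yB_y^{-1}+O(\delta),$$
uniformly in $y$. For small $\delta$, the function $f$ satisfies Assumption II.2.

Its minimizer is $0$, and its Newton direction at $y\in\mathcal X$ is $B_y(H_0y)=ky$. Give every agent this objective and the initial point $1$. Then $S(t)=\nabla F(X(t))$, and every agent follows $x(t)$ up to time $N$. Since $e(0)$ does not depend on $N$, both assertions follow. ∎
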